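\documentclass[review,10pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\CD}{\mathcal{CD}}
\newcommand{\mD}{m_{\rm D}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\begin{document}
\begin{frontmatter}

\title{High-contrast limit of optimal design problems with thermal radiation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Optimal design problem, Thermal radiation, Nonlinear boundary condition, High contrast, Homogenization, Overdetermined problem
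\MSC[2020] \emph{Primary}: 80M50; \emph{Secondary}: 35J65, 49J45, 80M40
\end{keyword}

\begin{abstract}
We minimize the Dirichlet energy over mixtures of two conductors $\alpha<\beta$ whose surface obeys a maximal monotone law, such as thermal radiation, and ask how much of this law the minimum retains as $\alpha\to0$.
Let the source be bounded and nonnegative, and let the domain be bounded, Lipschitz and of dimension at least two, with a uniform exterior ball condition.
For every law with full range, we prove that the minimum exceeds the one for the homogeneous Dirichlet condition by at most $C\sqrt{\alpha|\log\alpha|}$. The limit problem therefore does not depend on the law.
The exponent $1/2$ is sharp. For a uniform source, a smooth connected boundary, a continuous strictly increasing law and a volume ratio close to one, the excess vanishes on balls and is at least $c\sqrt\alpha$ on every other domain.
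When the volume ratio is optimized as well, we find the coefficient of $\sqrt\alpha$ and the distribution of the poor conductor, under smoothness and nondegeneracy assumptions that cover radiation from uniformly heated smooth convex bodies.
In the plane, the coefficient is proportional to the maximum of the torsion function times the total variation of an explicit surface temperature.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A heated body gives off its heat through its surface. If the surface is held at a fixed temperature, the best arrangement of two conductors inside the body is well understood. Minimizing sequences form layers parallel to the heat flux, and the least energy is the value of a convex problem for the volume fraction (see, e.g., \cite{MT,A02,C15}). Under convection or radiation the surface temperature is unknown. It is tied to the outgoing flux, and the design problem for the Dirichlet energy is no longer self-adjoint.

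Kita, Matsushima and Oka \cite{KMO} posed this problem for maximal monotone boundary laws and relaxed it by homogenization. Their computations, with conductivity ratio $0.1$, show that optimized radiators change markedly with the strength of the source. They also designed radiators of nichrome and copper, for which the ratio is below $0.04$. Numerical design with ray tracing has since been developed in \cite{NIHIN}. Since small ratios are the practical case, it is natural to ask how the influence of the boundary law behaves when the ratio tends to zero.

Two related limits have been studied. For a fixed homogeneous medium, Buttazzo and Ognibene \cite{BO} expand nonlinear Robin energies, and the Dirichlet condition appears when the boundary coefficient tends to infinity. In optimal insulation \cite{DNST,DO}, a body is covered by a thin layer of small conductivity, and the Robin law survives in the limit with a modified coefficient. To our knowledge, the high-contrast limit of the problem in \cite{KMO} has not been determined, even for the linear Robin law. We shall see that optimization makes a \emph{fixed} boundary law disappear at leading order.

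\subsection{Setting of the problem}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain with boundary $\Gamma$ and outer normal $\nu$. Let $f\in L^\infty(\Omega)$ satisfy $f\ge0$ and $f\not\equiv0$. Let $b=\partial j$ be a maximal monotone graph in $\R\times\R$ such that $0\in b(0)$, $j(0)=0$ and the range of $b$ is $\R$. These assumptions hold throughout. The range condition follows from the coercivity hypothesis \cite[(2.1)]{KMO}.

For $0<\alpha<\beta$ and $\gamma\in(0,1)$, put $\kappa[\theta]=\alpha(1-\theta)+\beta\theta$ and
\[
\Theta=\Big\{\theta\in L^\infty(\Omega;[0,1])\colon \int_\Omega\theta=\gamma|\Omega|\Big\},\qquad
\CD=\Theta\cap L^\infty(\Omega;\{0,1\}).
\]
For a symmetric matrix field $A$ with $\alpha\mathbb I\le A\le\beta\mathbb I$, the state equation is
\begin{equation}\label{eq:state}
-\dv(A\nabla u)=f\ \text{ in }\Omega,\qquad -A\nabla u\cdot\nu\in b(u)\ \text{ on }\Gamma .
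\end{equation}
A \emph{state} is a minimizer in $H^1(\Omega)$ of
\[
E_A(\psi)=\frac12\int_\Omega A\nabla\psi\cdot\nabla\psi+\int_\Gamma j(\psi)-\int_\Omega f\psi .
\]
States exist because $j$ is superlinear, and they all have the same gradient. We set $\cE(A)=\int_\Omega A\nabla u\cdot\nabla u$ and write $\cE(\theta)$ when $A=\kappa[\theta]\mathbb I$. The design problem of \cite{KMO} is
\begin{equation}\label{eq:OP}
m_b(\alpha,\gamma):=\inf_{\chi\in\CD}\cE(\chi).
\end{equation}
We compare it with the convex problem
\begin{equation}\label{eq:DP}
\mD(\alpha,\gamma):=\min_{\theta\in\Theta}\cD_\alpha(\theta),\qquad
\cD_\alpha(\theta):=\sup_{z\in H^1_0(\Omega)}\int_\Omega\big(2fz-\kappa[\theta]|\nabla z|^2\big),
\end{equation}
which makes sense for $\alpha=0$ too. The minimum exists by weak-$*$ lower semicontinuity. For $\alpha>0$ it is the value of \eqref{eq:OP} under the homogeneous Dirichlet condition \cite{MT,A02}.

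We denote by $U\in H^1_0(\Omega)$ the solution of $-\Delta U=f$. The following additional hypotheses are used only where indicated.
\begin{itemize}
\item[(H1)] $\Omega$ satisfies a uniform exterior ball condition.
\item[(H2)] $\Gamma$ is connected and of class $C^\infty$, $f\in C^\infty(\overline\Omega)$, and $b$ is an increasing homeomorphism of $\R$.
\item[(H3)] $b^{-1}$ is locally Lipschitz on $(0,\infty)$, $U$ has exactly one critical point $x_0$, and $D^2U(x_0)$ is invertible.
\end{itemize}

\begin{ex}[Radiation from convex bodies]\label{ex:convex}
Convex domains and $C^{1,1}$ domains satisfy (H1). The law $b(s)=\boldsymbol\sigma|s|^{r-2}s$, with $\boldsymbol\sigma>0$ and $r\ge2$, meets all the conditions on $b$. It describes convection for $r=2$ and radiation for $r=d+2$. If $\Omega$ is smooth and convex and $f$ is constant, then $\sqrt U$ has a negative definite Hessian in $\Omega$ \cite{K85,KL87}. Thus (H1)--(H3) all hold in this case.
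\end{ex}

We omit volume and surface elements from integrals, and $\|\cdot\|$ is the norm of $L^2(\Omega)$. Positive constants $c,C$ may depend on the data, but never on $\alpha$.

\subsection{Aims and plan of the paper}

Our first aim is to prove, under (H1) and for every $\gamma$, that
\[
0\le m_b(\alpha,\gamma)-\mD(\alpha,\gamma)\le C\sqrt{\alpha|\log\alpha|}\qquad\text{for small }\alpha
\]
(Theorem \ref{T:limit}). The design used in the proof coats the surface with the poor conductor and leaves small windows open. All windows radiate at nearly the same temperature, and their areas reproduce the optimal Dirichlet flux.

Secondly, we show that the difference is at least $c\sqrt\alpha$ if (H2) holds, $|\nabla U|$ is not constant on $\Gamma$, and $\gamma$ is close to one (Theorem \ref{T:lower}).

Thirdly, under (H2) and (H3), we expand the minimum over all volume ratios (Theorem \ref{T:exact}). For $d=2$ the expansion reads
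\[
\inf_{0<\gamma<1}m_b(\alpha,\gamma)=\frac{\|\nabla U\|^2}{\beta}+2\sqrt{\frac\alpha\beta}\,\Big(\max_\Omega U\Big)\operatorname{Var}_\Gamma\big(b^{-1}(|\nabla U|)\big)+o(\sqrt\alpha).
\]
At this precision windows are too expensive, and the optimum is reached by thin insulating walls along the gradient lines of $U$.

Two mechanisms in the proofs come from other settings. The balance between the volume and the energy of a weak phase, which produces a total variation, is known in brittle damage \cite{BIR}. The logarithmic cost of a transition along the boundary is the line tension of \cite{ABS}.

Section \ref{S:pre} provides an identity for lower bounds and an inequality for upper bounds. Sections \ref{S:limit}, \ref{S:lower} and \ref{S:exact} contain the three theorems. Section \ref{S:square} treats a radiating square, and Section \ref{S:concl} summarizes the results.

\section{Preliminary estimates for \eqref{eq:OP}}\label{S:pre}

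\subsection{Comparison with the Dirichlet problem}

Let $u$ be a state for a characteristic function $\chi$. Testing \eqref{eq:state} with $z\in H^1_0(\Omega)$ gives
\begin{equation}\label{eq:square}
\cE(\chi)=\int_\Omega\kappa[\chi]|\nabla(u-z)|^2+\int_\Omega\big(2fz-\kappa[\chi]|\nabla z|^2\big).
\end{equation}
From now on $\theta_0$ denotes any minimizer of \eqref{eq:DP} with $\alpha>0$, and $v\in H^1_0(\Omega)$ solves $-\dv(\kappa[\theta_0]\nabla v)=f$. The optimality condition in the next lemma is classical \cite{MT}.

\begin{lem}[Excess of energy]\label{L:excess}
There is $\lambda\ge0$ with $\beta\lambda\le\gamma^{-1}|\Omega|^{-1/2}\|\nabla U\|$ such that
\begin{equation}\label{eq:opt}
\theta_0=1\ \text{ a.e.\ on }\{|\nabla v|>\lambda\},\qquad \theta_0=0\ \text{ a.e.\ on }\{|\nabla v|<\lambda\}.
\end{equation}
Every $\chi\in\CD$, with state $u$, satisfies
\begin{equation}\label{eq:excess}
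\cE(\chi)-\mD(\alpha,\gamma)=\int_\Omega\kappa[\chi]|\nabla(u-v)|^2+(\beta-\alpha)\int_\Omega(\theta_0-\chi)\big(|\nabla v|^2-\lambda^2\big),
\end{equation}
and both integrands are nonnegative. Moreover,
\begin{equation}\label{eq:mD}
\Big(1-\frac{\alpha}{\beta\gamma}\Big)\mD(0,\gamma)\le\mD(\alpha,\gamma)\le\mD(0,\gamma)\le\frac{\|\nabla U\|^2}{\beta\gamma}.
\end{equation}
\end{lem}

\begin{proof}
The last two inequalities in \eqref{eq:mD} follow from $\cD_\alpha\le\cD_0$ and the choice $\theta\equiv\gamma$. For the first we may assume $\e:=\alpha/(\beta\gamma)<1$. Then $\theta=(1-\e)\theta_0+\e\gamma\in\Theta$ satisfies $\beta\theta\ge(1-\e)\kappa[\theta_0]$, so $(1-\e)\cD_0(\theta)\le\cD_\alpha(\theta_0)$.

The derivative of $\cD_\alpha$ at $\theta_0$ is $-(\beta-\alpha)|\nabla v|^2$. Hence $\theta_0$ maximizes $\int_\Omega\theta|\nabla v|^2$ over $\Theta$, which gives \eqref{eq:opt}. The bound on $\lambda$ follows from $\beta\lambda^2\gamma|\Omega|\le\int_\Omega\beta\theta_0|\nabla v|^2\le\mD(\alpha,\gamma)$.

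Finally, take $z=v$ in \eqref{eq:square}. Since $\int_\Omega fv=\int_\Omega\kappa[\theta_0]|\nabla v|^2=\mD(\alpha,\gamma)$ and $\int_\Omega(\theta_0-\chi)=0$, we obtain \eqref{eq:excess}. The sign follows from \eqref{eq:opt}.
\end{proof}

\subsection{Upper bounds via laminates}

For $\theta\in\Theta$ and a measurable unit vector field $e$, the laminate with normal $e$ has conductivity
\begin{equation}\label{eq:lam}
A=\kappa[\theta](\mathbb I-e\otimes e)+\Big(\frac{1-\theta}\alpha+\frac\theta\beta\Big)^{-1}e\otimes e .
\end{equation}
We use two standard facts on H-convergence (see \cite[Chapter 1, Theorem 2.1.2 and the proof of Theorem 3.2.1]{A02}).
\begin{itemize}
\item[(a)] There are $\chi_n\in\CD$ such that $A_n=\kappa[\chi_n]\mathbb I$ H-converges to $A$.
\item[(b)] If moreover $z_n\rightharpoonup z$ in $H^1(\Omega)$ and $-\dv(A_n\nabla z_n)=f$, then $A_n\nabla z_n\rightharpoonup A\nabla z$ in $L^2$ and $\liminf\int_\Omega A_n\nabla z_n\cdot\nabla z_n\ge\int_\Omega A\nabla z\cdot\nabla z$.
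\end{itemize}
We call $p\in L^2(\Omega;\R^d)$ a \emph{flux with outflow} $g\in L^\infty(\Gamma)$ if
\begin{equation}\label{eq:flux}
\int_\Omega p\cdot\nabla\psi=\int_\Gamma g\psi-\int_\Omega f\psi\qquad\text{for all }\psi\in H^1(\Omega).
\end{equation}
The next estimate is in the spirit of the hypercircle method \cite{PS}. Its trial flux and trial temperature need not be related inside $\Omega$.

\begin{lem}[Two-field bound]\label{L:two}
Let $A$ be as in \eqref{eq:lam}, let $p$ be a flux with outflow $g$, and let $\varphi\in H^1(\Omega)$. Then
\begin{equation}\label{eq:two}
m_b(\alpha,\gamma)\le\int_\Omega A^{-1}p\cdot p+\int_\Omega A\nabla\varphi\cdot\nabla\varphi+2\int_\Gamma\big(j(\varphi)+j^*(g)-g\varphi\big),
\end{equation}
where $j^*$ is the convex conjugate of $j$. The last integrand vanishes where $g\in b(\varphi)$.
\end{lem}

\begin{proof}
Let $u$ be a state for $A$, and let $\mathcal R$ be the boundary integral in \eqref{eq:two}, which we may assume finite. The variational inequality for $u$, tested with $\varphi$, and \eqref{eq:flux} give
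\[
\int_\Omega(A\nabla u+p)\cdot\nabla(u-\varphi)\le\int_\Gamma\big(j(\varphi)-j(u)+g(u-\varphi)\big)\le\mathcal R .
\]
With $\xi=\nabla u+A^{-1}p-\nabla\varphi$, we have pointwise
\[
0\le A\xi\cdot\xi=A^{-1}p\cdot p+A\nabla\varphi\cdot\nabla\varphi+2(A\nabla u+p)\cdot\nabla(u-\varphi)-A\nabla u\cdot\nabla u .
\]
Hence $\cE(A)$ is at most the right-hand side of \eqref{eq:two}.

It remains to show $m_b(\alpha,\gamma)\le\cE(A)$. Take $\chi_n$ from (a), with states $u_n$. Along a subsequence, $u_n\rightharpoonup\bar u$ in $H^1(\Omega)$. Let $z_n\in u+H^1_0(\Omega)$ solve $-\dv(A_n\nabla z_n)=f$. By (b), $z_n\rightharpoonup u$ and
\[
\int_\Omega A_n\nabla z_n\cdot\nabla z_n=\int_\Omega A_n\nabla z_n\cdot\nabla u+\int_\Omega f(z_n-u)\to\cE(A).
\]
Therefore $\limsup E_{A_n}(u_n)\le\lim E_{A_n}(z_n)=\min E_A$. By (b) and Fatou's lemma, the lower limit of each of the three terms of $E_{A_n}(u_n)$ is at least the corresponding term of $E_A(\bar u)$. Thus $\bar u$ is a state for $A$ and each term converges. In particular $\cE(\chi_n)\to\cE(A)$.
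\end{proof}

\begin{rmk}[Weak form]\label{R:weak}
Suppose that $b$ is an increasing homeomorphism. Then the state is unique, and it is nonnegative because $E_A(u_+)\le E_A(u)$. It is also bounded. Indeed, the Neumann problem with source $f$ and constant outflow $\bar g=|\Gamma|^{-1}\int_\Omega f$ has a bounded solution $z$, and we may add a constant so that $b(z)\ge\bar g$. Testing the variational inequality with $\min\{u,z\}$ gives $\nabla(u-z)_+=0$. Consequently $-A\nabla u$ is a flux with outflow $b(u)$.
\end{rmk}

\section{High-contrast limit of \eqref{eq:OP}}\label{S:limit}

\begin{thm}[Independence of the boundary law]\label{T:limit}
Assume {\rm(H1)} and let $\gamma\in(0,1)$. For all small $\alpha>0$,
\begin{equation}\label{eq:rate}
0\le m_b(\alpha,\gamma)-\mD(\alpha,\gamma)\le C\sqrt{\alpha|\log\alpha|}.
\end{equation}
In particular, $m_b(\alpha,\gamma)\to\mD(0,\gamma)$ as $\alpha\to0$. Moreover, let $\alpha_n\to0$ and let $\chi_n\in\CD$ satisfy $\cE(\chi_n)-m_b(\alpha_n,\gamma)\to0$. Then every weak-$*$ cluster point of $(\chi_n)$ minimizes $\cD_0$ over $\Theta$.
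\end{thm}

The set of minimizers of $\cD_0$ does not involve $b$, and it is unchanged when $f$ is multiplied by a positive constant.

\subsection{Boundary estimates for the optimal Dirichlet flux}

\begin{lem}[Uniform bound on the outflow]\label{L:outflow}
Assume {\rm(H1)}. Then $p_0=-\kappa[\theta_0]\nabla v$ is a flux whose outflow $g_0$ satisfies $0\le g_0\le M$, with $M$ independent of $\alpha$. Furthermore,
\begin{equation}\label{eq:cacc}
\int_{\Omega\cap B_\rho(y)}|p_0|^2\le C\rho^d\qquad\text{for }y\in\Gamma,\ 0<\rho\le1 .
\end{equation}
\end{lem}

\begin{proof}
Write $\kappa_0=\kappa[\theta_0]$. Let $B_R(x_*)$ be an exterior ball touching $\Gamma$ at $y$, and put $Z(x)=C_0(R^{-d}-|x-x_*|^{-d})$. By the bound on $\lambda$, we can choose $C_0$ independent of $y$ and $\alpha$ so that $|\nabla Z|\ge\lambda$ and $-\beta\Delta Z\ge f$ in $\Omega$. Testing with $(v-Z)_+\in H^1_0(\Omega)$ gives
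\[
\int_{\{v>Z\}}\Big(\kappa_0|\nabla(v-Z)|^2+(\beta-\kappa_0)\nabla Z\cdot(\nabla Z-\nabla v)\Big)\le0 .
\]
The second term is nonnegative, since $|\nabla v|\le\lambda\le|\nabla Z|$ where $\kappa_0<\beta$. Thus $v\le Z$, and $0\le v\le C\dist(\cdot,\Gamma)$.

Let $\zeta$ be a cutoff function for $B_\rho(y)$ in $B_{2\rho}(y)$. Testing with $\zeta^2v$, we get
\[
\int_\Omega\kappa_0\zeta^2|\nabla v|^2\le4\beta\int_\Omega v^2|\nabla\zeta|^2+2\int_\Omega f\zeta^2v\le C\rho^d .
\]
This proves \eqref{eq:cacc}, because $|p_0|^2\le\beta\kappa_0|\nabla v|^2$.

The functional $\langle g_0,\psi\rangle=\int_\Omega(f\psi+p_0\cdot\nabla\psi)$ depends only on the trace of $\psi$. For Lipschitz $\psi\ge0$, replacing $\psi$ by $\psi(1-v/\e)_+$ shows that
\[
\langle g_0,\psi\rangle\ge\int_\Omega(1-v/\e)_+\,p_0\cdot\nabla\psi .
\]
The right-hand side tends to zero with $\e$, since $p_0=0$ a.e.\ on $\{v=0\}$. So $g_0$ is a nonnegative measure on $\Gamma$. By \eqref{eq:cacc}, $g_0(B_\rho(y))\le\langle g_0,\zeta\rangle\le C\rho^{d-1}$ for small $\rho$. Hence its density is bounded uniformly in $\alpha$.
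\end{proof}

\subsection{Coatings with windows}\label{S:windows}

Moving the points of $\Gamma$ along a smooth transversal vector field gives a bi-Lipschitz map from $\Gamma\times[0,t_0]$ onto a neighborhood of $\Gamma$ in $\overline\Omega$ (see \cite[Section 4]{HMT}). We use $(y,t)$ as coordinates there and set $L_s=\{0<t<s\}$. By \eqref{eq:cacc} and a covering argument, $\int_{L_s}|p_0|^2\le Cs$ for small $s$.

Near each $y\in\Gamma$, the boundary is a Lipschitz graph taken from a fixed finite atlas. Let $\Delta(y,\rho)$ be the part of this graph above the closed $(d-1)$-ball of radius $\rho$ centered at the projection of $y$. Its area is continuous in $\rho$ and comparable to $\rho^{d-1}$.

For small $h>0$, let $(y_i)$ be a maximal family in $\Gamma$ with mutual distances at least $h$. It has at most $Ch^{1-d}$ points, and the patches $\Delta_i=\Delta(y_i,h)$ cover $\Gamma$ with bounded overlap. Assigning each point to a nearest $y_i$ gives a Borel partition $(\Gamma_i)$ with $\Gamma\cap B_{h/2}(y_i)\subset\Gamma_i\subset\Delta_i$.

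\begin{proof}[Proof of Theorem \ref{T:limit}]
The lower bound in \eqref{eq:rate} follows from \eqref{eq:excess}. For the upper bound, put
\[
\delta=\sqrt\alpha,\qquad h=\sqrt{\alpha|\log\alpha|},
\]
so that $\alpha<\delta<h$ for small $\alpha$.

\emph{Step 1: the windows.}
Fix $c_1>0$ with $\Delta(y_i,c_1h)\subset\Gamma_i$, and then $G>0$ with $G|\Delta(y_i,c_1h)|\ge M|\Gamma_i|$. Both can be chosen independent of $i$ and $\alpha$. By the range condition there is $T\ge0$ with $G\in b(T)$. Choose $\rho_i\in[0,c_1h]$ such that $G|\Delta(y_i,\rho_i)|=\int_{\Gamma_i}g_0$, and define
\[
W=\bigcup_i\Delta(y_i,\rho_i),\qquad g=G\mathbf 1_W,\qquad \ell(y)=\min\{\delta,\dist(y,W)\}\quad(y\in\Gamma).
\]
Then $g-g_0$ has zero mean on each $\Gamma_i$. For $s\le\delta$, the set $\{0<\ell<s\}$ lies in the union of the rings $\Delta(y_i,\rho_i+s)\setminus\Delta(y_i,\rho_i)$. Each ring has area at most $Csh^{d-2}$, so
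\begin{equation}\label{eq:rings}
|\{0<\ell<s\}|\le Cs/h .
\end{equation}

\emph{Step 2: the design and the trial temperature.}
The coating is the set
\[
K=\{(y,t)\colon \ell(y)>\alpha/2,\ 0<t<\ell(y)\}\subset L_\delta .
\]
Let $\theta=0$ on $K$ and $\theta=1$ on $L_{3h}\setminus K$. Since $|L_{3h}|\le Ch$ and $0<\gamma<1$, we can extend $\theta$ to an element of $\Theta$ with $\theta\ge(1-Ch)\theta_0$ outside $L_{3h}$. Define
\[
\varphi(y,t)=T\min\Big\{1,\ \frac{t+(\alpha-\ell(y))_+}{\max\{\ell(y),\alpha/2\}}\Big\}\quad\text{for }t\le\delta,
\]
and $\varphi=T$ elsewhere. This function is Lipschitz. It equals $T$ on $\Omega\setminus K$, and $|\nabla\varphi|\le C/\ell$ on $K$. A dyadic decomposition and \eqref{eq:rings} give
\begin{equation}\label{eq:leak}
\int_K|\nabla\varphi|^2\le C\int_{\{\ell>\alpha/2\}}\frac1\ell\le C\Big(\frac1\delta+\frac{|\log\alpha|}h\Big).
\end{equation}
On $\Gamma$, the pair $(\varphi,g)$ equals $(T,G)$ on $W$ and $(0,0)$ on $\{\ell\ge\alpha\}$. On the remaining set, $g=0$ and $0\le\varphi\le T$. As $j^*(0)=0$,
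\begin{equation}\label{eq:gap}
\int_\Gamma\big(j(\varphi)+j^*(g)-g\varphi\big)\le j(T)\,|\{0<\ell<\alpha\}|\le C\alpha/h .
\end{equation}

\emph{Step 3: the trial flux.}
For a Lipschitz function $\psi$, let $\tilde\psi(y,t)=\psi(y,2\delta-t)$ for $t<\delta$, and $\tilde\psi=\psi$ elsewhere. Applying \eqref{eq:flux} to $p_0$ and $\tilde\psi$, we find
\begin{align*}
\Lambda(\psi)&:=\int_\Gamma g\psi-\int_\Omega f\psi-\int_{\Omega\setminus L_\delta}p_0\cdot\nabla\psi\\
&\phantom{:}=\int_{L_\delta}p_0\cdot\nabla\tilde\psi+\int_\Gamma g(\psi-\tilde\psi)+\int_\Gamma(g-g_0)\tilde\psi+\int_{L_\delta}f(\tilde\psi-\psi).
\end{align*}
In absolute value, the four terms are bounded respectively by
\[
C\sqrt\delta\,\|\nabla\psi\|_{L^2(L_{2\delta}\setminus L_\delta)},\quad
C\int_{W\times(0,2\delta)}|\nabla\psi|,\quad
C\int_{L_{2\delta+h}\setminus L_{2\delta}}|\nabla\psi|,\quad
C\delta\int_{L_{2\delta}}|\nabla\psi| .
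\]
The second and fourth bounds come from integration in $t$. For the third, subtract a constant from $\psi(\cdot,2\delta)$ on each $\Gamma_i$ and use the $L^1$ trace--Poincar\'e inequality on $\Delta_i\times(2\delta,2\delta+h)$, which is scale invariant. The first three regions are disjoint from $K$. Hence
\[
|\Lambda(\psi)|\le C\sqrt h\,\|\nabla\psi\|_{L^2(L_{3h}\setminus K)}+C\delta^{3/2}\|\nabla\psi\|_{L^2(K)} .
\]
By the Hahn--Banach theorem, $\Lambda(\psi)=\int_\Omega q\cdot\nabla\psi$ for a field $q$ that vanishes outside $L_{3h}$ and satisfies
\[
\int_{L_{3h}\setminus K}|q|^2\le Ch,\qquad\int_K|q|^2\le C\delta^3 .
\]
Thus $p=p_0\mathbf 1_{\Omega\setminus L_\delta}+q$ is a flux with outflow $g$, and
\begin{equation}\label{eq:cost}
\int_\Omega\frac{|p|^2}{\kappa[\theta]}\le(1+Ch)\,\mD(\alpha,\gamma)+Ch+C\frac{\delta^3}\alpha .
\end{equation}

\emph{Step 4: conclusion.}
Since $d\ge2$, we can apply Lemma \ref{L:two} with $e\perp p$. Then $A^{-1}p\cdot p=|p|^2/\kappa[\theta]$, and $A=\alpha\mathbb I$ on $K$. By \eqref{eq:mD} and \eqref{eq:leak}--\eqref{eq:cost},
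\[
m_b(\alpha,\gamma)-\mD(\alpha,\gamma)\le C\Big(h+\frac{\delta^3}\alpha+\frac\alpha\delta+\frac{\alpha|\log\alpha|}h\Big)\le Ch .
\]
This is \eqref{eq:rate}, and \eqref{eq:mD} gives the limit of $m_b$. Finally, let $\chi_n\to\theta$ weakly-$*$ along a subsequence. Dropping the first term of \eqref{eq:square} and letting $n\to\infty$ for fixed $z$ gives $\cD_0(\theta)\le\lim\cE(\chi_n)=\mD(0,\gamma)$.
\end{proof}

\section{Sharpness of the exponent}\label{S:lower}

In this section we assume (H2). Then $U\in C^\infty(\overline\Omega)$, and $|\nabla U|>0$ on $\Gamma$ by Hopf's lemma. By a \emph{collar} we mean a smooth connected open set $N\subset\Omega$ such that $\Omega\setminus N$ is compact.

\begin{thm}[Lower bound for the excess]\label{T:lower}
Assume {\rm(H2)} and that $|\nabla U|$ is not constant on $\Gamma$. Then there is $\gamma_0<1$ such that, for every $\gamma\in[\gamma_0,1)$,
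\[
\liminf_{\alpha\to0}\frac{m_b(\alpha,\gamma)-\mD(\alpha,\gamma)}{\sqrt\alpha}>0 .
\]
\end{thm}

\subsection{The optimal Dirichlet design near the boundary}

\begin{lem}[Saturation]\label{L:sat}
There are a collar $N$, on whose closure $\nabla U\ne0$, and a constant $C$ with the following property. For every small $\e>0$ there is $\gamma_0<1$ such that, for all $\gamma\in[\gamma_0,1)$ and $\alpha\in(0,\beta)$,
\[
\beta\lambda\le\e,\qquad\theta_0=1\ \text{ a.e.\ in }N,\qquad\|\beta v-U\|_{C^2(\overline N)}\le C\e .
\]
\end{lem}

\begin{proof}
Let $\gamma\ge1/2$. Put $V=\beta v-U$ and $F=(\beta-\kappa[\theta_0])\nabla v$. Then $\Delta V=\dv F$. Equivalently $\nabla V=PF$, where $P$ is the orthogonal projection of $L^2$ onto $\nabla H^1_0(\Omega)$. By Lemma \ref{L:excess}, $|F|\le\beta\lambda(1-\theta_0)$ and so $\|\nabla V\|^2\le C(1-\gamma)$. If $\beta\lambda>\e$, then
\[
\{|\nabla U|<\e/2\}\subset\{|\nabla v|<\lambda\}\cup\{|\nabla V|>\e/2\}.
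\]
The set on the left has positive measure, because $U$ has an interior maximum. The set on the right has measure at most $C(1+\e^{-2})(1-\gamma)$. Hence $\beta\lambda\le\e$ for $\gamma$ close to one.

We continue with an iteration of De Giorgi type. Let $c_0=\frac14\min_\Gamma|\nabla U|$ and
\[
O_{-1}=\Omega,\qquad O_k=\{|\nabla U|>c_0(2-2^{-k})\}\ \ (k\ge0),\qquad a_k=|O_k\cap\{\theta_0<1\}| .
\]
We claim that $a_k\le4^{-dk}|\Omega|$ if $\e$ is small. This is clear for $k\le0$. Suppose that it holds up to some $k\ge0$.

For $0\le i\le k$, let $F_i=F\mathbf 1_{O_{i-1}\setminus O_i}$, so that $\|F_i\|\le\e a_{i-1}^{1/2}$. The potential of $PF_i$ is harmonic in $O_i$ and vanishes on $\Gamma$. Also $\dist(O_{i+1},\Omega\setminus O_i)\ge c2^{-i}$. The interior and boundary gradient estimates therefore give, for small $\e$,
\[
\sum_{i=0}^k|PF_i|\le C\e\sum_{i=0}^k2^{id/2}a_{i-1}^{1/2}\le C\e\le\frac{c_0}4\qquad\text{on }O_{k+1},
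\]
with $C$ independent of $k$. On $O_{k+1}\cap\{\theta_0<1\}$ we have $|\nabla V|\ge c_0-\e\ge c_0/2$, and hence $|P(F\mathbf 1_{O_k})|\ge c_0/4$. It follows that $a_{k+1}\le(4\e/c_0)^2a_k\le4^{-d}a_k$, which proves the claim.

Thus $\theta_0=1$ a.e.\ in $\{|\nabla U|>2c_0\}$, and $V$ is harmonic there. Choose a collar $N\subset\{|\nabla U|>3c_0\}$. Elliptic estimates give $\|V\|_{C^2(\overline N)}\le C\|\nabla V\|\le C\e$.
\end{proof}

\subsection{Compactness for designs with small excess}

The next proposition identifies the boundary values of the limit temperature. The main point is that an excess of order $\sqrt\alpha$ cannot pay for windows.

\begin{prop}[Limit temperature]\label{P:compact}
Let $N$ be a collar and let $\alpha_n\to0$. Let $\chi_n$ be characteristic functions, with conductivities $\kappa_n=\alpha_n(1-\chi_n)+\beta\chi_n$ and states $u_n$. Let $(v_n)$ be bounded in $C^2(\overline N)$, with $-\beta\Delta v_n=f$ in $N$ and $v_n=0$ on $\Gamma$. Suppose that $v_n\to v_\infty$ in $C^1(\overline N)$, that $g:=-\beta\partial_\nu v_\infty>0$ on $\Gamma$, and that $w_n=u_n-v_n$ satisfies
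\begin{equation}\label{eq:small}
Y_n:=\int_N\big(\kappa_n|\nabla w_n|^2+1-\chi_n\big)\le C\sqrt{\alpha_n}.
\end{equation}
Then a subsequence of $(w_n)$ converges in $L^1(N)$ to some $w\in BV(N)$, and
\[
\nabla v_\infty\cdot Dw=0\ \text{ in }N,\qquad b(w)=g\ \text{ a.e.\ on }\Gamma,
\]
where $w|_\Gamma$ is the $BV$ trace. If $Y_n=o(\sqrt{\alpha_n})$, then $w$ is constant.
\end{prop}

\begin{proof}
\emph{Step 1: passage to the limit.}
The Cauchy--Schwarz inequality on each phase gives
\[
\int_N|\nabla w_n|\le Y_n/\sqrt{\alpha_n}+C\sqrt{Y_n}.
\]
On $\Gamma$ we have $w_n=u_n\ge0$ and $\int_\Gamma b(w_n)=\int_\Omega f$, by Remark \ref{R:weak}. So $0\le w_n\le C$ on at least half of $\Gamma$, and the trace--Poincar\'e inequality bounds $(w_n)$ in $BV(N)$. This yields $w$ and the last assertion. Moreover, \eqref{eq:small} shows that
\begin{equation}\label{eq:qn}
q_n:=\kappa_n\nabla u_n-\beta\nabla v_n=\kappa_n\nabla w_n-(\beta-\kappa_n)\nabla v_n
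\quad\text{satisfies}\quad\int_N|q_n|^2\le C\sqrt{\alpha_n},
\end{equation}
and that $\int_N\kappa_n|\nabla u_n||\nabla w_n|\le Y_n+C\sqrt{Y_n}\to0$.

Let $H\in C^1(\R)$ be bounded with bounded derivative, and let $\zeta\in C^1(\overline\Omega)$ vanish near $\Omega\setminus N$. Test the state equation with $\zeta H(w_n)$. The term containing $H'$ tends to zero, so
\begin{align*}
\lim_{n\to\infty}\int_\Gamma b(w_n)H(w_n)\zeta&=\int_NH(w)\big(f\zeta-\beta\nabla v_\infty\cdot\nabla\zeta\big)\\
&=\beta\int_N\zeta\,\nabla v_\infty\cdot DH(w)+\int_\Gamma gH(w)\zeta .
\end{align*}
Taking $\zeta$ with compact support gives $\nabla v_\infty\cdot DH(w)=0$. Letting $H$ approach the identity gives $\nabla v_\infty\cdot Dw=0$. For general $\zeta$ we are left with
\begin{equation}\label{eq:renorm}
b(w_n)H(w_n)\rightharpoonup gH(w)\qquad\text{as measures on }\Gamma .
\end{equation}
By uniform approximation, \eqref{eq:renorm} holds for every bounded uniformly continuous $H$.

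\emph{Step 2: consequences of \eqref{eq:renorm}.}
The choice $H(s)=\min\{1,(s-k+1)_+\}$ shows that
\begin{equation}\label{eq:tail}
\lim_{k\to\infty}\limsup_{n\to\infty}\int_{\Gamma\cap\{w_n>k\}}b(w_n)=0 .
\end{equation}
Let $T=b^{-1}(\min_\Gamma g)>0$ and $0<s<T$. If $0\le H\le1$ and $H=0$ on $[s,\infty)$, then \eqref{eq:renorm} gives $gH(w)\le b(s)<\min_\Gamma g$. Hence $w\ge T$ a.e.\ on $\Gamma$.

Put $\eta_n=\min\{1,(w_n)_+/T\}$. Applying \eqref{eq:renorm} with $H(s)=1-\min\{1,s_+/T\}$, we obtain
\begin{equation}\label{eq:twoval}
\int_\Gamma b(w_n)(1-\eta_n)\to0,\qquad\text{and hence}\qquad\int_\Gamma\eta_n(1-\eta_n)\to0 .
\end{equation}
Since $\kappa_n\ge\alpha_n$, we also have $\int_N|\nabla\eta_n|^2\le C/\sqrt{\alpha_n}$.

\emph{Step 3: $\eta_n\to1$ in $L^1(\Gamma)$.}
Let $B'$ be the unit ball of $\R^{d-1}$, regarded as the base of $Q=B'\times(0,1)$. For every $\e>0$ there is $C_\e$ such that all $\eta\in H^1(Q;[0,1])$ satisfy
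\begin{equation}\label{eq:half}
\min\Big\{\int_{B'}\eta,\int_{B'}(1-\eta)\Big\}\le\e+\e\int_Q|\nabla\eta|^2+C_\e\int_{B'}\eta(1-\eta).
\end{equation}
Indeed, counterexamples with $C_\e\to\infty$ would be bounded in $H^1(Q)$. A subsequence of their traces would converge in $L^1$ to a nonconstant characteristic function in $H^{1/2}(B')$. No such function exists (see \cite{B02}).

Fix $R>1$, put $h=R\sqrt{\alpha_n}$, and take the points $y_i$ and patches $\Delta_i$ of \S\ref{S:windows}. Rescale \eqref{eq:half} to the cylinders $\Delta_i\times(0,h)$ and sum over $i$. Since $h\int_N|\nabla\eta_n|^2\le CR$, we get
\[
\Sigma_n:=\sum_i\min\Big\{\int_{\Delta_i}\eta_n,\int_{\Delta_i}(1-\eta_n)\Big\}\le C\e(1+R)+CC_\e\int_\Gamma\eta_n(1-\eta_n).
\]
As $\e$ is arbitrary, \eqref{eq:twoval} gives $\Sigma_n\to0$.

Let $I_n$ be the set of indices for which the first integral is the smaller one, ties included. Put $\psi_n(x)=\sum_{i\in I_n}(1-|x-y_i|/h)_+$. Then $0\le\psi_n\le C$ and $\|\nabla\psi_n\|^2\le C/h$. For every $k>0$,
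\[
\int_\Gamma b(w_n)\psi_n\le C\int_\Gamma b(w_n)(1-\eta_n)+b(k)\Sigma_n+C\int_{\Gamma\cap\{w_n>k\}}b(w_n).
\]
By \eqref{eq:tail} and \eqref{eq:twoval}, the left-hand side tends to zero. Now let $g_n=-\beta\partial_\nu v_n$ and test the equations for $u_n$ and $v_n$ with $\psi_n$. For large $n$, \eqref{eq:qn} yields
\[
c\,h^{d-1}\#I_n\le\int_\Gamma g_n\psi_n=\int_\Gamma b(w_n)\psi_n+\int_Nq_n\cdot\nabla\psi_n\le o(1)+\frac C{\sqrt R}.
\]
Therefore $\int_\Gamma(1-\eta_n)\le\Sigma_n+Ch^{d-1}\#I_n\le o(1)+C/\sqrt R$. Since $R$ is arbitrary, $\eta_n\to1$ in $L^1(\Gamma)$.

\emph{Step 4: the trace.}
Take $H(s)=1/b(\max\{s,T\})$ in \eqref{eq:renorm}. The left-hand side equals $b(T\eta_n)/b(T)$, which tends to $1$ in $L^1(\Gamma)$ by Step 3. The right-hand side equals $g/b(w)$ because $w\ge T$. Thus $b(w)=g$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:lower}]
Choose $\e$ in Lemma \ref{L:sat} small enough that, uniformly in $\alpha$,
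\[
|\nabla v|^2-\lambda^2\ge c\ \text{ in }N,\qquad\min_\Gamma(-\beta\partial_\nu v)\ge c,\qquad\operatorname{osc}_\Gamma(\beta\partial_\nu v)\ge c .
\]
This determines $\gamma_0$. If the assertion fails for some $\gamma\in[\gamma_0,1)$, there are $\alpha_n\to0$ and $\chi_n\in\CD$ with $\cE(\chi_n)-\mD(\alpha_n,\gamma)=o(\sqrt{\alpha_n})$. The corresponding optimal Dirichlet temperatures $v_n$ are bounded in $C^2(\overline N)$, so a subsequence converges in $C^1(\overline N)$. By \eqref{eq:excess}, $Y_n=o(\sqrt{\alpha_n})$. Proposition \ref{P:compact} shows that $g=b(w)$ is constant, which contradicts $\operatorname{osc}_\Gamma g\ge c$.
\end{proof}

\begin{cor}[Characterization of balls]\label{C:ball}
Assume {\rm(H2)} and let $f$ be constant. If $\Omega$ is a ball, then $m_b(\alpha,\gamma)=\mD(\alpha,\gamma)$ for all $\alpha$ and $\gamma$. Otherwise, for each $\gamma$ close to one and all small $\alpha$,
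\[
c\sqrt\alpha\le m_b(\alpha,\gamma)-\mD(\alpha,\gamma)\le C\sqrt{\alpha|\log\alpha|}.
\]
\end{cor}

\begin{proof}
On a ball, averaging over rotations gives a radial minimizer $\theta_0$, since $\cD_\alpha$ is convex. Its outflow $g_0$ is constant. Apply Lemma \ref{L:two} with $\theta=\theta_0$, $p=p_0$, $e\perp p_0$ and $\varphi\equiv b^{-1}(g_0)$. On any other domain, Serrin's theorem \cite{S71} says that $|\nabla U|$ is not constant on $\Gamma$. Theorems \ref{T:limit} and \ref{T:lower} then apply.
\end{proof}

\begin{rmk}[A worse material can give a better design]
In the setting of Theorem \ref{T:lower}, \eqref{eq:mD} gives $m_b(\alpha,\gamma)\ge\mD(0,\gamma)+c\sqrt\alpha$ for small $\alpha$. By Theorem \ref{T:limit}, $m_b(\alpha',\gamma)<m_b(\alpha,\gamma)$ for all sufficiently small $\alpha'<\alpha$. This never happens under the Dirichlet condition, because $\mD$ is nonincreasing in $\alpha$.
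\end{rmk}

\begin{ex}[The bound \eqref{eq:rate} cannot be replaced by $C\sqrt\alpha$]\label{ex:unb}
Let $\Omega$ be the unit disc and $U=(1-|x|^2)(1+\psi)$. Here $\psi$ is smooth, small in $C^2$ and zero for $|x|\le1/2$, so that $f=-\Delta U>0$. Let $\psi|_\Gamma$ consist of infinitely many disjoint nonnegative bumps with strictly decreasing heights $s_k\to0$. Choose the homeomorphism $b$ so that $b^{-1}(2+2s_k)=b^{-1}(2)+1/k$. Since $|\nabla U|=2+2\psi$ on $\Gamma$, we have $b^{-1}(|\nabla U|)\notin BV(\Gamma)$.

For $\gamma$ close to one and $\alpha\le\beta/2$, define $\theta_0$ by $\kappa[\theta_0]=\max\{\alpha,\min\{\beta,|\nabla U|/\lambda\}\}$, with $\lambda$ fixed by the volume constraint. The set $\{\theta_0<1\}$ is a small disc on which $U$ is radial. Thus $\nabla U/\kappa[\theta_0]$ is the gradient of some $v\in H^1_0(\Omega)$, which equals $U/\beta$ outside that disc. Condition \eqref{eq:opt} holds, so $\theta_0$ is optimal by convexity.

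Suppose that $m_b-\mD\le C\sqrt\alpha$ along a sequence $\alpha\to0$. Then \eqref{eq:excess} and Proposition \ref{P:compact} give a $BV$ function near $\Gamma$ that is constant along the gradient lines of $U$ and has trace $b^{-1}(|\nabla U|)$. This trace would belong to $BV(\Gamma)$. Hence $(m_b-\mD)/\sqrt\alpha\to\infty$.
\end{ex}

\section{Exact asymptotics with free volume ratio}\label{S:exact}

In this section we assume (H2) and (H3), and we study
\[
m_*(\alpha):=\inf_{0<\gamma<1}m_b(\alpha,\gamma).
\]
Let $\Phi_t$ be the flow of $\nabla U$. This field points inward on $\Gamma$ and vanishes only at $x_0$. Hence $(y,t)\mapsto\Phi_t(y)$ is a diffeomorphism from $\Gamma\times[0,\infty)$ onto $\overline\Omega\setminus\{x_0\}$. Define $\tau$ and $\varphi$ on this set by
\[
\tau(\Phi_t(y))=t,\qquad\varphi(\Phi_t(y))=b^{-1}(|\nabla U(y)|).
\]
Thus $\varphi$ is the surface temperature needed to emit the flux $|\nabla U|$, carried inward along the gradient lines.

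\begin{thm}[Expansion of the minimum value]\label{T:exact}
Assume {\rm(H2)} and {\rm(H3)}. Then $\mathcal W:=\int_\Omega|\nabla U||\nabla\varphi|$ is finite, and
\begin{equation}\label{eq:exact}
m_*(\alpha)=\frac{\|\nabla U\|^2}\beta+2\sqrt{\frac\alpha\beta}\,\mathcal W+o(\sqrt\alpha)\qquad\text{as }\alpha\to0 .
\end{equation}
For $d=2$,
\begin{equation}\label{eq:plane}
\mathcal W=\Big(\max_\Omega U\Big)\operatorname{Var}_\Gamma\big(b^{-1}(|\nabla U|)\big),
\end{equation}
where $\operatorname{Var}_\Gamma$ is the total variation along the closed curve $\Gamma$.

Furthermore, in any dimension $d\ge2$, let $\alpha_n\to0$ and let $\chi_n$ be characteristic functions with $\cE(\chi_n)\le m_*(\alpha_n)+o(\sqrt{\alpha_n})$. Then their states converge to $U/\beta+\varphi$ in $L^1_{\rm loc}(\overline\Omega\setminus\{x_0\})$, and
\begin{equation}\label{eq:walls}
\frac{1-\chi_n}{\sqrt{\alpha_n\beta}}\,|\nabla U|^2\rightharpoonup|\nabla U||\nabla\varphi|\qquad\text{as measures on }\overline\Omega .
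\end{equation}
\end{thm}

The function $\varphi$ is in general discontinuous at $x_0$, so we first estimate the flow. Let $0<\mu_1\le\dots\le\mu_d$ be the eigenvalues of $-D^2U(x_0)$, and let $S$ be their sum. Note that $S\ge\mu_1+\mu_d$.

\begin{lem}[Estimates along the flow]\label{L:flow}
For $t\ge0$, the set $\Omega_t=\{t\le\tau\le t+1\}$ satisfies
\[
|\Omega_t|\le Ce^{-St},\qquad|\nabla\varphi|+|\nabla\tau|\le Ce^{\mu_dt}\ \text{ a.e.\ on }\Omega_t .
\]
\end{lem}

\begin{proof}
Since $x_0$ is a nondegenerate maximum, $\Phi_t\to x_0$ exponentially and uniformly on $\overline\Omega$. So $D^2U(\Phi_t)=D^2U(x_0)+O(e^{-ct})$. The matrix $J=D\Phi_t$ solves $J'=D^2U(\Phi_t)J$. Liouville's formula gives $\det J\le Ce^{-St}$. For $\xi\in\R^d$ we have $(|J\xi|^2)'\ge-2(\mu_d+Ce^{-ct})|J\xi|^2$, which gives $|J^{-1}|\le Ce^{\mu_dt}$. The claim follows because $\Omega_t=\Phi_t(\Omega_0)$, $\varphi\circ\Phi_t=\varphi$, $\tau\circ\Phi_t=\tau+t$, and $\varphi,\tau$ are Lipschitz on $\Omega_0$.
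\end{proof}

\begin{proof}[Proof of Theorem \ref{T:exact}]
By Lemma \ref{L:flow}, $\int_\Omega|\nabla\varphi|\le C\sum_{k\ge0}e^{-\mu_1k}$, so $\mathcal W<\infty$. Note that $\nabla U\cdot\nabla\varphi=0$ and $\nabla U\cdot\nabla\tau=1$. If $d=2$, then $|\nabla U||\nabla\varphi|=|\det(\nabla U,\nabla\varphi)|$. Using $(y,U)\in\Gamma\times(0,\max U)$ as coordinates gives \eqref{eq:plane}.

\emph{Step 1: upper bound.}
Define $t$ by $e^{-(S-\mu_1)t}=\sqrt\alpha$, and put
\[
\varphi_t=\varphi\min\{1,(t+1-\tau)_+\},\qquad\xi=\nabla\varphi_t,\qquad p=-\nabla U .
\]
Then $\varphi_t$ is Lipschitz, and $p$ is a flux with outflow $b(\varphi_t)$. Lemma \ref{L:flow} and the inequality $\max\{0,2\mu_d-S\}\le S-2\mu_1$ give
\begin{equation}\label{eq:errors}
\begin{gathered}
\int_\Omega|p||\xi|\le\mathcal W+Ce^{-\mu_1t},\qquad\int_\Omega|p\cdot\xi|\le Ce^{-St}=C\sqrt\alpha\,e^{-\mu_1t},\\
\alpha\int_\Omega|\xi|^2\le C\alpha(1+t)e^{(S-2\mu_1)t}=C\sqrt\alpha\,(1+t)e^{-\mu_1t}.
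\end{gathered}
\end{equation}
Fix $\e\in(0,1)$. We use the laminate \eqref{eq:lam} with normal $\mathbf n=\xi/|\xi|$, chosen arbitrarily where $\xi=0$. Its volume fraction is $\theta=1-\delta$, where
\[
\delta=\min\Big\{\e,\frac{\alpha|\xi|}Z\Big\},\qquad Z=\Big(\frac{\alpha|p|^2}{\beta(1-\e)}+(p\cdot\mathbf n)^2\Big)^{1/2}.
\]
The mean of $\theta$ lies in $(0,1)$, because $\varphi_t$ is not constant. Pointwise,
\[
A^{-1}p\cdot p\le\frac{|p|^2}{\beta(1-\delta)}+\frac\delta\alpha(p\cdot\mathbf n)^2\le\frac{|p|^2}\beta+\frac\delta\alpha Z^2\le\frac{|p|^2}\beta+Z|\xi| .
\]
Where $\xi\ne0$, we also have $A\xi\cdot\xi\le\alpha|\xi|^2/\delta\le Z|\xi|+\alpha|\xi|^2/\e$. Lemma \ref{L:two} therefore gives
\[
m_*(\alpha)\le\frac{\|\nabla U\|^2}\beta+2\sqrt{\frac\alpha{\beta(1-\e)}}\int_\Omega|p||\xi|+2\int_\Omega|p\cdot\xi|+\frac\alpha\e\int_\Omega|\xi|^2 .
\]
Use \eqref{eq:errors}, let $\alpha\to0$, and then let $\e\to0$. This proves the inequality $\le$ in \eqref{eq:exact}.

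\emph{Step 2: lower bound.}
Let $(\chi_n)$ be as in the statement; such designs exist for every sequence $\alpha_n\to0$. Let $\kappa_n$ and $u_n$ be their conductivities and states, and put $w_n=u_n-U/\beta$ and $\omega=|\nabla U|/\beta$. By \eqref{eq:square} with $z=U/\beta$ and Step 1,
\begin{equation}\label{eq:Xn}
X_n:=\cE(\chi_n)-\frac{\|\nabla U\|^2}\beta=\int_\Omega\kappa_n|\nabla w_n|^2+(\beta-\alpha_n)\int_\Omega(1-\chi_n)\omega^2\le C\sqrt{\alpha_n}.
\end{equation}
Hence Proposition \ref{P:compact} applies on each collar $N=\{0<\tau<s\}$, with $v_n=U/\beta$. In the coordinates $(y,\tau)$, any limit $w$ is independent of $\tau$ and has trace $b^{-1}(|\nabla U|)$. So $w=\varphi$, and the whole sequence converges to $\varphi$ in $L^1_{\rm loc}(\overline\Omega\setminus\{x_0\})$. Lower semicontinuity of the weighted total variation gives
\begin{equation}\label{eq:lsc}
\liminf_{n\to\infty}\int_\Omega\zeta\omega|\nabla w_n|\ge\int_\Omega\zeta\omega|\nabla\varphi|\qquad\text{for }0\le\zeta\in C(\overline\Omega).
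\end{equation}
Completing the square in each phase, we rewrite \eqref{eq:Xn} as
\[
X_n+\alpha_n\|\omega\|^2=2\sqrt{\alpha_n\beta}\int_\Omega\omega|\nabla w_n|+R_n,
\]
where
\[
R_n=\int_{\{\chi_n=0\}}\big(\sqrt{\alpha_n}|\nabla w_n|-\sqrt\beta\,\omega\big)^2+\int_{\{\chi_n=1\}}\big(\sqrt\beta|\nabla w_n|-\sqrt{\alpha_n}\,\omega\big)^2\ge0 .
\]
With \eqref{eq:lsc} for $\zeta=1$, this gives $\liminf X_n/\sqrt{\alpha_n}\ge2\mathcal W/\sqrt\beta$. Thus \eqref{eq:exact} is proved.

\emph{Step 3: distribution of the poor conductor.}
Since the two bounds agree, $R_n=o(\sqrt{\alpha_n})$ and $\int_\Omega\omega|\nabla w_n|\to\int_\Omega\omega|\nabla\varphi|$. Applying \eqref{eq:lsc} to $\zeta$ and to $\max\zeta-\zeta$, we see that $\omega|\nabla w_n|\rightharpoonup\omega|\nabla\varphi|$ as measures. Finally, \eqref{eq:Xn} and the Cauchy--Schwarz inequality on each phase give
\[
\int_\Omega\omega\,\Big||\nabla w_n|-\sqrt{\beta/\alpha_n}\,(1-\chi_n)\omega\Big|\le C\sqrt{R_nX_n/\alpha_n}+C\sqrt{X_n}\to0 .
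\]
Multiplying by $\beta$ yields \eqref{eq:walls}.
\end{proof}

\begin{rmk}[The pure good conductor is not optimal]
The coefficient $\mathcal W$ vanishes exactly when $|\nabla U|$ is constant on $\Gamma$. Otherwise the state for $\chi\equiv1$ is not of the form $U/\beta+{\rm const}$. By \eqref{eq:square}, its energy then exceeds $\|\nabla U\|^2/\beta$ by a positive amount independent of $\alpha$. Theorem \ref{T:exact} shows that walls of vanishing volume remove all of this excess in the limit.
\end{rmk}

\begin{ex}[Ellipses]
Let $f\equiv1$ and let $\Omega$ be an ellipse with semiaxes $a_1\ge a_2$. Put $q=a_1^2a_2^2/(a_1^2+a_2^2)$. Then $\max U=q/2$, and $|\nabla U|$ varies monotonically between $q/a_1$ and $q/a_2$ on each quarter of $\Gamma$. For the planar radiation law $b(s)=\boldsymbol\sigma s^3$, we obtain
\[
m_*(\alpha)=\frac{\|\nabla U\|^2}\beta+4q^{4/3}\boldsymbol\sigma^{-1/3}\big(a_2^{-1/3}-a_1^{-1/3}\big)\sqrt{\frac\alpha\beta}+o(\sqrt\alpha).
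\]
\end{ex}

\section{Application to a radiating square}\label{S:square}

The planar computations in \cite{KMO} are carried out on the unit square. To estimate the minimum value, the sensitivity is replaced in \cite[Remark 3.11]{KMO} by the self-adjoint expression $-(\beta-\alpha)|\nabla u_\theta|^2$, where $u_\theta$ is the state for $\kappa[\theta]\mathbb I$. The fixed points of the resulting projected gradient method are those $\theta\in\Theta$ for which
\begin{equation}\label{eq:fixed}
\int_\Omega(\theta'-\theta)|\nabla u_\theta|^2\le0\qquad\text{for all }\theta'\in\Theta .
\end{equation}
For small volume ratios we can compute the limit of $m_b$ and compare it with these fixed points. The limit design is a transport density, as in mass optimization \cite{BB}.

\begin{prop}[Explicit limit value]\label{P:square}
Let $\Omega=(0,1)^2$, let $f>0$ be constant, and let $0<\gamma<1/3$ and $b(s)=\boldsymbol\sigma|s|^{r-2}s$ with $r\ge2$. Then
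\[
m_b(\alpha,\gamma)=\frac{f^2}{36\beta\gamma}+O(\alpha)\qquad\text{as }\alpha\to0 .
\]
If $r>2$, then for each sufficiently small $f$ there is $\alpha_f>0$ such that, for $\alpha<\alpha_f$, every solution of \eqref{eq:fixed} satisfies $\cE(\theta)\ge1.3\,m_b(\alpha,\gamma)$.
\end{prop}

\begin{proof}
We have $\int_\Omega\dist(\cdot,\Gamma)=1/6$. Taking multiples of this distance in \eqref{eq:DP} gives $m_b\ge\mD\ge f^2/(36\kappa[\gamma])$.

For the upper bound, let $\ell=\min\{x_1,1-x_1\}$. On the triangle $\{0<x_2<\ell\}$, put
\[
p=-f(\ell-x_2)e_2,\qquad\theta=6\gamma(\ell-x_2),\qquad e=e_1,\qquad\varphi=b^{-1}(f\ell),
\]
and extend these fields by the symmetries of the square. Then $\theta\in\Theta$ and $\theta\le3\gamma$, and $p$ is a flux with outflow $b(\varphi)$. The function $\varphi$ is continuous, and it lies in $H^1(\Omega)$ because $\int_0^{1/2}s^{2/(r-1)-1}\,ds<\infty$. Lemma \ref{L:two} gives
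\[
m_b(\alpha,\gamma)\le\int_\Omega\frac{|p|^2}{\beta\theta}+\frac\alpha{1-3\gamma}\|\nabla\varphi\|^2=\frac{f^2}{36\beta\gamma}+C\alpha .
\]

Now let $r>2$, let $\theta$ solve \eqref{eq:fixed}, and write $u=u_\theta$. In the rest of the proof, constants are independent of $f$ and $\theta$ as well. Let $x_c$ be the center of the square. Then $\bar p=f(x-x_c)/2$ is a flux with outflow $f/4$. Put $T=b^{-1}(f/4)$. Testing with $u-T$ gives
\[
\cE(\theta)+\int_\Gamma\big(b(u)-f/4\big)(u-T)=-\int_\Omega\bar p\cdot\nabla u .
\]
The choice $\theta'\equiv\gamma$ in \eqref{eq:fixed} gives $\cE(\theta)\ge\beta\gamma\|\nabla u\|^2$. Hence the boundary integral is at most $Cf^2$. In terms of $s=u/T\ge0$, this means that
\[
\int_\Gamma(s^{r-1}-1)(s-1)\le Cf/T\to0\qquad\text{as }f\to0 .
\]
So $b(u)/f\to1/4$ in $L^1(\Gamma)$, uniformly in $\alpha$ and $\theta$. Testing with $\rho=|x-x_c|$, we obtain
\[
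\sqrt{\kappa[\gamma]\,\cE(\theta)}\ge\int_\Gamma b(u)\rho-\int_\Omega f\rho=\int_\Omega\bar p\cdot\nabla\rho+o(f)=\frac{\sqrt2+\log(1+\sqrt2)}{12}f+o(f).
\]
Since $\frac14\big(\sqrt2+\log(1+\sqrt2)\big)^2>1.31$, we have $\cE(\theta)\ge1.31f^2/(36\kappa[\gamma])$ for small $f$. The claim now follows from the first part.
\end{proof}

The parameters used in \cite{KMO} lie outside this regime, so Proposition \ref{P:square} does not contradict the values reported there. It shows that the self-adjoint approximation can miss the minimum by a fixed factor at high contrast, even for a weak source.

\section{Conclusion}\label{S:concl}

We have studied problem \eqref{eq:OP} as the poor conductivity tends to zero, for $d\ge2$, bounded nonnegative sources and boundary laws with full range.
\begin{itemize}
\item Under (H1), the minimum value converges to that of the Dirichlet problem, with an error of at most $C\sqrt{\alpha|\log\alpha|}$. Limits of nearly optimal designs solve a problem that involves neither the boundary law nor the strength of the source.
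\item Under (H2), the excess is at least $c\sqrt\alpha$ for volume ratios close to one, provided $|\nabla U|$ is not constant on $\Gamma$. For uniform sources, balls are the only exception.
\item Under (H2) and (H3), with a free volume ratio, the boundary law reappears at order $\sqrt\alpha$ through the explicit coefficient $\mathcal W$. The poor conductor is distributed according to \eqref{eq:walls}.
\end{itemize}
For a fixed volume ratio, our upper and lower bounds differ by the factor $|\log\alpha|^{1/2}$. Example \ref{ex:unb} shows that some unbounded factor is needed in general, but we have not determined the best one.

\begin{thebibliography}{99}
\bibitem{ABS} G.~Alberti, G.~Bouchitt\'e, P.~Seppecher, Phase transition with the line-tension effect, Arch. Rational Mech. Anal. 144 (1998) 1--46.
\bibitem{A02} G.~Allaire, Shape Optimization by the Homogenization Method, Springer, New York, 2002.
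\bibitem{BIR} J.-F.~Babadjian, F.~Iurlano, F.~Rindler, Concentration versus oscillation effects in brittle damage, Comm. Pure Appl. Math. 74 (2021) 1803--1854.
\bibitem{BB} G.~Bouchitt\'e, G.~Buttazzo, Characterization of optimal shapes and masses through Monge--Kantorovich equation, J. Eur. Math. Soc. 3 (2001) 139--168.
\bibitem{B02} H.~Brezis, How to recognize constant functions. Connections with Sobolev spaces, Russian Math. Surveys 57 (2002) 693--708.
\bibitem{BO} G.~Buttazzo, R.~Ognibene, Asymptotics of nonlinear Robin energies, arXiv:2506.06914.
\bibitem{C15} J.~Casado-D\'iaz, Smoothness properties for the optimal mixture of two isotropic materials: the compliance and eigenvalue problems, SIAM J. Control Optim. 53 (2015) 2319--2349.
\bibitem{DNST} F.~Della Pietra, C.~Nitsch, R.~Scala, C.~Trombetti, An optimization problem in thermal insulation with Robin boundary conditions, arXiv:2008.02193.
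\bibitem{DO} F.~Della Pietra, F.~Oliva, Optimal insulation and concentration breaking for nonlinear Robin boundary value problems, arXiv:2607.02229.
\bibitem{HMT} S.~Hofmann, M.~Mitrea, M.~Taylor, Geometric and transformational properties of Lipschitz domains, Semmes--Kenig--Toro domains, and other classes of finite perimeter domains, J. Geom. Anal. 17 (2007) 593--647.
\bibitem{K85} A.~U.~Kennington, Power concavity and boundary value problems, Indiana Univ. Math. J. 34 (1985) 687--704.
\bibitem{KMO} K.~Kita, K.~Matsushima, T.~Oka, Optimal design problem with thermal radiation, arXiv:2408.00021.
\bibitem{KL87} N.~J.~Korevaar, J.~L.~Lewis, Convex solutions of certain elliptic equations have constant rank Hessians, Arch. Rational Mech. Anal. 97 (1987) 19--32.
\bibitem{MT} F.~Murat, L.~Tartar, Calculus of variations and homogenization, in: Topics in the Mathematical Modelling of Composite Materials, Birkh\"auser, Boston, 1997, pp.~139--173.
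\bibitem{NIHIN} S.~Noguchi, N.~Ishida, J.~Han, K.~Izui, S.~Nishiwaki, Topology optimization of conduction-radiation problems based on a ray-tracing approach, arXiv:2607.28534.
\bibitem{PS} W.~Prager, J.~L.~Synge, Approximations in elasticity based on the concept of function space, Quart. Appl. Math. 5 (1947) 241--269.
\bibitem{S71} J.~Serrin, A symmetry problem in potential theory, Arch. Rational Mech. Anal. 43 (1971) 304--318.
\end{thebibliography}

\end{document}
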